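# A Square-Root Law for Parametric Matrix Models of Quantum Response

Claude

*Autonomous unpublished manuscript*

## Abstract

A parametric matrix model replaces a large parameter-dependent Hamiltonian by a small Hermitian matrix that need not be a projection of it. We determine, up to logarithmic factors, the worst-case size of such a model when it must reproduce a response function. Let the Hamiltonian be bounded and analytic in a fixed number $p$ of parameters ranging over a cube. We prove that a single affine Hermitian model reproduces the Green's function of a given state, at energy resolution $\eta$ and accuracy $\epsilon$, with size $\eta^{-(p+1)/2}$ times a power of $\log(1/\eta\epsilon)$. No spectral gap is assumed, and the bound is independent of the Hilbert space dimension. The model matrices may have polynomially large norms. The exponent is optimal, and it is half the worst-case exponent for a linear reduced basis that approximates the response states. For affine Hamiltonians, the model can be built from $\eta^{-(p+1)}$ noisy samples, again up to logarithms, with a semidefinite program as the only fitting step.

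---

Much of what we learn about a quantum system comes from exciting it and recording its response over a range of energies. When the Hamiltonian contains uncertain couplings, this response must be computed many times, and a small emulator is used in place of the full system. Most emulators are projections. Reduced basis methods [2] and eigenvector continuation [3,4] restrict the Hamiltonian to a subspace that approximates the relevant states, and both have been applied to Green's functions [5–8]. The dimension of this subspace is governed by the Kolmogorov width of the set of states [9], which decays slowly for wave problems [10].

Cook, Jammooa, Hjorth-Jensen, Lee and Lee [1] proposed keeping the form of the reduced equations while discarding the subspace. Their affine parametric matrix model (PMM) is

$$M(c)=M_0+\sum_{l=1}^p c_lM_l,$$

with freely chosen $n\times n$ Hermitian matrices $M_l$. They gave a universal approximation theorem for one eigenvalue, without a size bound, and an example of non-interacting spins where a PMM outperforms eigenvector continuation. PMMs have since been fitted to nuclear response functions [11]. This leaves open how much the freedom from a subspace is worth for a general Hamiltonian. We show that, for response functions, it reduces the worst-case dimension to its square root.

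Fix $p\ge1$, an open set $\mathcal U\subset\mathbb C^p$ containing $[-1,1]^p$, and a number $b\geq1$. An *analytic family* is a holomorphic map $c\mapsto H(c)$ from $\mathcal U$ to the operators on a Hilbert space, with $\|H(c)\|\le b$, that is Hermitian at real points. An *affine family* has the form $H_0+\sum_lc_lH_l$ with Hermitian $H_l$ of norm at most one. Affine families are analytic with $\mathcal U$ and $b$ depending only on $p$. Given $q$ orthonormal probe states, written as the columns of $V$, the transition amplitudes and the Green's function are

$$A_H(t,c)=V^\dagger e^{-itH(c)}V,\qquad G_H(z,c)=V^\dagger\big(H(c)-z\big)^{-1}V .$$

For one probe state, $\pi^{-1}\operatorname{Im}G_H(E+i\eta,c)$ is the strength function at resolution $\eta$. We define $A_M$ and $G_M$ in the same way, using the first $q$ coordinate vectors as probes. Constants $C$ depend only on $p$, $\mathcal U$ and $b$.

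Our first result applies to every analytic family.

**Theorem 1.** *Let $H$ be an analytic family with $q$ probe states, and let $T\ge2$ and $0<\epsilon\le1/2$. There is an affine PMM with*

$$n\le C\,q\,T^{(p+1)/2}\log^{2p+4}(T/\epsilon),\qquad \|M_l\|\le (T/\epsilon)^C,$$

*such that $\|A_H(t,c)-A_M(t,c)\|\le\epsilon$ for all $|t|\le T$ and $c\in[-1,1]^p$.*

For $p=1$, the size is linear in $T$ up to logarithms. This is the order used by the Lanczos method at a single value of the coupling [12], yet the PMM covers the whole interval of couplings. The model is affine even when $H$ is not. In the energy domain the result takes the following form.

**Corollary.** *Let $H$ be as in Theorem 1 and $0<\eta,\epsilon\le1/2$. There is an affine PMM with*

$$n\le C\,q\,\eta^{-(p+1)/2}\log^{3p+4}(1/\eta\epsilon)$$

*such that $\|G_H(z,c)-G_M(z,c)\|\le\epsilon$ for all $\operatorname{Im}z\ge\eta$ and $c\in[-1,1]^p$.*

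*For $q=1$, the same PMM also reproduces isolated levels. Suppose that at some $c\in[-1,1]^p$ the probe has spectral weight $\mu_0$ at energy $E$ and no other weight within distance $\eta$. Then the eigenvalues of $M(c)$ in some interval of length at most $\epsilon$ around $E$ carry total weight within $\epsilon$ of $\mu_0$.*

Our second result shows that the exponent is optimal and compares it with that of a reduced basis.

**Theorem 2.** *There is $\epsilon_0>0$, depending only on $p$, with the following property. For every sufficiently small $\eta$ there are an affine family $H$ and a probe state $v$ such that:*

*(a) Every affine PMM with $|G_H-G_M|\le\epsilon_0$ for $\operatorname{Im}z=\eta$ and $c\in[-1,1]^p$ has*

$$n\ge C^{-1}\eta^{-(p+1)/2}\big/\sqrt{\log(1/\eta)}.$$

*(b) Every subspace that approximates the response states $(H(c)-z)^{-1}v$ at these points to relative error $\epsilon_0$ has dimension at least $C^{-1}\eta^{-(p+1)}$.*

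The proof also shows that an emulator of any kind needs at least $C^{-1}\eta^{-(p+1)}$ bits in the worst case. At fixed accuracy, the number of matrix elements in the Corollary matches this bound up to logarithms. So does the number of samples in our third result, which needs no access to the operators or states of the large system.

**Theorem 3.** *Let $H$ be an unknown affine family with one probe state, and let $0<\eta,\delta\le1/2$. Consider the box $|E|\le p+2$, $c\in[-1,1]^p$. There is a fixed grid of at most $C[\eta^{-1}\log(1/\eta\delta)]^{p+1}$ points in this box with the following property. Given $G_H(E+i\eta,c)$ on the grid with errors at most $\delta$, one semidefinite feasibility problem followed by the construction of Theorem 1 yields an affine PMM with*

$$n\le C\eta^{-(p+1)/2}\log^{3p+4}(1/\eta\delta)$$

*and $|G_H-G_M|\le C\delta\log^{p+1}(1/\eta\delta)$ at $z=E+i\eta$ throughout the box.*

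The mechanism behind Theorem 1 is frequency multiplexing. We divide the spectrum into about $T$ narrow windows and describe each by a very small Hamiltonian that varies rapidly with $c$. Generating this dependence separately for every window would be too expensive. Distant windows are off resonance, however, so they can share one low-rank coupling, and the cross-talk between them can be cancelled exactly. All of the parameter dependence then lies in a few columns of one matrix. These columns are generated by virtual transitions through about $T^{(p+1)/2}$ auxiliary states.

The closest earlier results concern matrices without Hermitian structure. Boralevi et al. [13] showed that a polynomial of degree $D$ in a fixed number $d\ge2$ of variables is the determinant of an affine matrix of size $O(D^{d/2})$. We use their splitting of monomials in Section S4. Antoulas, Gosea and Poussot-Vassal [14] use a related splitting for rational transfer functions, and Schulze et al. [15] observed that structured models can satisfy more interpolation conditions than projections. These constructions do not ensure real energies, positive spectral weights or unitary evolution, and securing these properties is the main task here. For rational lossless functions of two variables, realizations whose size equals the degree are known [16].

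Our proofs also use several standard tools: Feshbach projection [17], spectral perturbation theory [18], fixed-point methods for inverse eigenvalue problems [19], elimination of high-energy states [20], Warren's counting argument [21], and the Gram matrices of Pick interpolation [22].

In summary, essentially all of the $n^2$ matrix elements of a PMM can be put to use while the model remains a closed quantum system. The result has several limits.

- It is asymptotic at fixed $p$. The gain is quadratic for fixed or inverse-polynomial accuracy, and we claim none for $\epsilon\to0$ at fixed resolution.
- The model has additional eigenvalues of negligible weight, so its lowest eigenvalue need not be the physical ground state energy.
- We do not know whether the same size is possible with $\|M_l\|$ bounded independently of $T$.
- Theorem 2(b) concerns a fixed subspace that approximates the states. It does not cover parameter-dependent bases, or a projection that reproduces the output while missing the states.

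# Methods

Matrix norms are operator norms, and $C$ may change from line to line. In the proof of Theorem 1 we set

$$L=\lceil C_0\log(T/\epsilon)\rceil ,$$

where $C_0\ge1$ is chosen at the end. Until then, no constant depends on $C_0$. A quantity is *moderate* if its norm is at most $C(TL)^C$. We write $X\approx Y$ if $\|X-Y\|\le C(TL)^Ce^{-L}$. This relation is preserved by multiplication by moderate factors and by sums with a moderate number of terms.

## S1 Amplitudes and Memory Kernels

Splitting the Hilbert space into the probe space and its complement gives

$$H=\begin{pmatrix}h&u^\dagger\\u&F\end{pmatrix},\qquad k(t)=u^\dagger e^{-itF}u .$$

We call $k$ the memory kernel.

**Lemma 1.** *Let $H$ and $H'$ be bounded Hermitian operators, possibly on different spaces, with the same block $h$ and with memory kernels $k$ and $k'$. Then*

$$\sup_{|t|\le T}\|A_H(t)-A_{H'}(t)\|\le \tfrac12T^2\sup_{0\le t\le T}\|k(t)-k'(t)\|.$$

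*Proof.* By the Schur complement formula, the Laplace transforms satisfy $\hat A_H(s)=(s+ih+\hat k(s))^{-1}$. Hence $\hat A_H-\hat A_{H'}=\hat A_H(\hat k'-\hat k)\hat A_{H'}$. For $t\geq0$ this gives the convolution identity $A_H-A_{H'}=A_H*(k'-k)*A_{H'}$. Both amplitudes have norm at most one, which gives the bound. Negative times follow by taking adjoints. ∎

## S2 Local Models for Narrow Energy Windows

We use the angles $\theta$ defined by $c_l=\tan(\theta_l/2)$, which range over $\Omega=[-\pi/2,\pi/2]^p$. Let $\tau=\pi/(2\lceil CT\rceil)$, and call the points $\vartheta\in\tau\mathbb Z^p\cap\Omega$ *centers*. By Cauchy's estimates, we can choose the constant so that, on each complex polydisc

$$\mathbb D_\vartheta=\{|\theta-\vartheta|_\infty\le4\tau\},$$

$H$ is holomorphic, bounded by $b$, and satisfies $T\|H(\theta)-H(\vartheta)\|\le1$. We also arrange that $4\tau<1$. The energy windows are indexed by $\mathcal J=\{j\in\mathbb Z:|j|\le bT+L\}$.

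**Lemma 2.** *Let $r=q(30L+1)^{p+1}$. For each center $\vartheta$ and each $j\in\mathcal J$ there are an $r\times r$ matrix $K_j(\theta)$ and an $r\times q$ matrix $w_j(\theta)$, holomorphic on $\mathbb D_\vartheta$, with $\|K_j\|\le9L$ and $\|w_j\|\le 6b$. The matrix $K_j$ is Hermitian for real $\theta$. For real $\theta$ with $|\theta-\vartheta|_\infty\le\tau$ and for $|t|\le T$,*

$$k(t,\theta)\approx\sum_{j\in\mathcal J}w_j^\dagger\, e^{-it(j+K_j)/T}\,w_j. \tag{S1}$$

*Proof.* We start by defining a window function and a bounded substitute for the function $x$:

$$\chi(x)=\Big(\frac2{\pi L}\Big)^{1/4}e^{-x^2/L},\qquad \lambda(x)=2L\,a\!\left(\sin\frac{x}{2L}\right).$$

Here $a$ is the Taylor polynomial of $\arcsin$ through degree $2L$. The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$. For real $x$ we therefore have $|\lambda(x)-x|\le\pi L4^{-L}$ when $|x|\le L$, while $\chi(x)^2\le e^{-2L}$ when $|x|\ge L$. Thus

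$$\chi(x)^2e^{-isx}\approx\chi(x)^2e^{-is\lambda(x)}\qquad(x\in\mathbb R,\ -1\le s\le1).\tag{S2}$$

Poisson summation gives $\sum_{j\in\mathbb Z}\chi(x-j)^2=\sum_{m\in\mathbb Z}e^{-\pi^2m^2L/2}e^{2\pi imx}$. For $|x|\le bT$, every $j\notin\mathcal J$ has $|x-j|>L$, so

$$\sum_{j\in\mathcal J}\chi(x-j)^2\approx1\qquad(|x|\le bT).\tag{S3}$$

Put $F_j=TF-j$ and $u_j=\chi(F_j)u$. On $\mathbb D_\vartheta$ the anti-Hermitian part of $F_j$ has norm at most one, so $\|e^{isF_j}\|\le e^{|s|}$ for real $s$. Since $\chi$ has a positive even Fourier transform, and $\|\sin(F_j/2L)\|\le e^{1/2L}$, it follows that

$$\|\chi(F_j)\|\le2\chi(i)\le6,\qquad\|\lambda(F_j)\|\le\pi eL\le9L .$$

Both operators are holomorphic in $\theta$, because $\chi$ and $\lambda$ are entire. For real $\theta$ and $s=t/T$, the spectral theorem with (S2) and (S3) gives

$$k(t,\theta)\approx\sum_{j\in\mathcal J}e^{-isj}\,u_j^\dagger\, y_j(s,\theta),\qquad y_j=e^{-is\lambda(F_j)}u_j. \tag{S4}$$

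Next we reduce each window to dimension $r$. The function $y_j$ is holomorphic and bounded by $6be^{18L}$ on $\{|s|\le2\}\times\mathbb D_\vartheta$. Truncate its Taylor series about $(0,\vartheta)$ at degree $30L$ in each of the $p+1$ variables. For $|s|\le1$ and $|\theta-\vartheta|_\infty\le\tau$, the error is at most $Ce^{18L}2^{-30L}\le Ce^{-L}$. The columns of the retained coefficients span a space of dimension at most $r$. Its orthogonal projector $\Pi$ satisfies $(1-\Pi)y_j\approx0$ on this region.

Write $\Pi=P^\dagger P$, with $P$ a partial isometry into $\mathbb C^r$, and set

$$K_j=P\lambda(F_j)P^\dagger,\qquad w_j=Pu_j.$$

These matrices have the stated bounds, and

$$\partial_s(Py_j)=-iK_jPy_j-iP\lambda(F_j)(1-\Pi)y_j .$$

For real $\theta$ the matrix $K_j$ is Hermitian, so Duhamel's formula gives $Py_j\approx e^{-isK_j}w_j$. We also have $u_j^\dagger y_j\approx u_j^\dagger\Pi y_j=w_j^\dagger Py_j$. Substitution in (S4) proves (S1). ∎

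## S3 Steering Many Levels with a Low-Rank Coupling

In this section we show that a perturbation of rank at most $2r$ can place an arbitrary small Hermitian block on every rung of a ladder of $r$-fold degenerate levels. For a tuple $K=(K_1,\dots,K_m)$ of complex $r\times r$ matrices, write $\|K\|=\max_j\|K_j\|$.

**Lemma 3.** *There is an absolute constant $\beta>0$ such that, for all $m$ and $r$, the following holds. On the ball $\|K\|<\beta/\log(2m)$ there are holomorphic maps $K\mapsto X=(X_1,\dots,X_m)$ and $K\mapsto W\in\mathbb C^{mr\times mr}$, with $\|X\|\le1$ and $\|W\|\le Cm$. If all $K_j$ are Hermitian, then all $X_j$ are Hermitian, $W$ is unitary, and*

$$W^\dagger\,\big[\,j\,\delta_{jk}I_r+X_j+X_k\,\big]_{j,k=1}^m\,W=\bigoplus_{j=1}^m(j+K_j).\tag{S5}$$

*Proof.* Let $\Lambda=\bigoplus_jjI_r$, let $\Delta$ have blocks $\Delta_{jk}=X_j+X_k$, and put $\ell=12\log(2m)$. The norm of $\Delta$ may exceed the level spacing, so we estimate the perturbation series block by block. On each circle $|z-j|=1/2$,

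$$\sum_{k=1}^m|z-k|^{-1}\le\ell .$$

With $R=(z-\Lambda)^{-1}$, every block of $\Delta(R\Delta)^s$ therefore has norm at most $(2\|X\|)^{s+1}\ell^s$. For $\|X\|<1/(4\ell)$, the series $\Xi=\sum_{s\ge0}\Delta(R\Delta)^s$ converges on these circles, and

$$(z-\Lambda-\Delta)^{-1}=R+R\,\Xi R,\qquad\|\Xi_{jk}-\Delta_{jk}\|\le8\ell\|X\|^2 .$$

Let $P_j$ be the Riesz projection of $\Lambda+\Delta$ for the $j$th circle, and let $\iota_j$ be the inclusion of the $j$th block. Contour integration gives

$$N_j:=\iota_j^\dagger P_j\iota_j=I+\frac1{2\pi i}\oint\frac{\Xi_{jj}-\Delta_{jj}}{(z-j)^2}\,dz,$$

$$N_j':=\iota_j^\dagger(\Lambda+\Delta-j)P_j\iota_j=2X_j+\frac1{2\pi i}\oint\frac{\Xi_{jj}-\Delta_{jj}}{z-j}\,dz .$$

Thus $\|N_j-I\|\le16\ell\|X\|^2\le1/8$, and $N_j^{-1/2}$ is defined by its binomial series. The holomorphic functions $\Phi_j(X)=N_j^{-1/2}N_j'N_j^{-1/2}$ satisfy

$$\Phi(X)=2X+\Psi(X),\qquad\|\Psi(X)\|\le C\ell\|X\|^2,$$

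with an absolute constant $C$.

Let $\rho=\beta/\log(2m)$. For small enough $\beta$, Cauchy's estimate on the ball of radius $2\rho$ shows that $\Psi$ is $1$-Lipschitz on $\|X\|\le\rho$. If $\|K\|<\rho$, the map

$$X\mapsto\tfrac12\big(K-\Psi(X)\big)$$

is then a contraction of that ball. Its iterates from zero are holomorphic in $K$ and converge uniformly. Their limit $X(K)$ is holomorphic and satisfies $\Phi(X)=K$. The map $\Phi$ sends Hermitian tuples to Hermitian tuples, so $X$ is Hermitian whenever $K$ is.

Let $W$ have block columns $W_j=P_j\iota_jN_j^{-1/2}$. Each block of $W$ is bounded by an absolute constant, so $\|W\|\le Cm$. For Hermitian $X$, the $P_j$ are mutually orthogonal spectral projections, and the $W_j$ are isometries with orthogonal ranges. The square matrix $W$ is therefore unitary, and $W^\dagger(\Lambda+\Delta)W=\bigoplus_j(j+\Phi_j(X))$. ∎

## S4 Affine Realization of a Few Varying Columns

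We now convert a nonlinear parameter dependence of low rank into an affine one. The first part of the argument adapts the construction of Ref. [13] to rectangular trigonometric polynomials.

**Lemma 4.** *Let*

$$J(\theta)=J_0+Y(\theta)Z^\dagger+ZY(\theta)^\dagger,$$

*where $J_0$ is a constant Hermitian $n_1\times n_1$ matrix, $Z$ is a constant $n_1\times n_2$ matrix, and $Y$ is a trigonometric polynomial of degree at most $D\geq 1$ in each angle. For every $\delta>0$ there is an affine PMM of size*

$$n\le C\big(n_1D^{(p-1)/2}+n_2D^{(p+1)/2}\big)$$

*such that the leading $n_1\times n_1$ block of $e^{-itM(c)}$ is within $\delta$ of $e^{-itJ(\theta)}$ for $|t|\le T$ and $\theta\in\Omega$. The norms $\|M_l\|$ are bounded by a polynomial, depending only on $p$, in $D$, $T$, $1/\delta$, $\|J_0\|$, $\|Z\|$ and $\sup_{\theta\in\mathbb R^p}\|Y\|$.*

*Proof.* Let $[D]=\{-D,\dots,D\}$. We choose sets $S,S'\subset\mathbb Z^p$ that contain $0$, are connected by nearest-neighbor steps, and satisfy

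$$S+S'\supset[D]^p,\qquad|S|\le CD^{(p-1)/2},\qquad|S'|\le CD^{(p+1)/2}.$$

For $p=2m+1$, take $S=[D]^m\times\{0\}^{m+1}$ and $S'=\{0\}^m\times[D]^{m+1}$. For $p=2m$, put $d=\lceil\sqrt D\rceil$ and take

$$S=[D]^{m-1}\times[d]\times\{0\}^m,$$

$$S'=\{0\}^{m-1}\times\Big(\big((d\mathbb Z\cap[D])\times[D]^m\big)\cup\big([D]\times\{0\}^m\big)\Big).$$

Choose a spanning tree of $S$ rooted at $0$. Define a matrix $R_S(c)$, affine in $c$, by $(R_Sy)_0=y_0$ and

$$(R_Sy)_\alpha=(1\mp ic_l)\,y_\alpha-(1\pm ic_l)\,y_{\alpha^-},$$

where $\alpha^-$ is the parent of $\alpha$ and $\alpha=\alpha^-\pm e_l$. We have $(1\pm ic_l)/(1\mp ic_l)=e^{\pm i\theta_l}$. Solving down the tree shows that $R_S$ is invertible for real $c$ and that all entries of $R_S^{-1}$ have modulus at most one. The column of $R_S^{-1}$ indexed by $0$ is $(e^{i\alpha\cdot\theta})_{\alpha\in S}$. Define $R_{S'}$ in the same way.

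Assign each Fourier coefficient of $Y$ to one pair $(\alpha,\alpha')\in S\times S'$ with the correct sum, so that $Y=\sum e^{i\alpha\cdot\theta}\,\mathcal Y_{\alpha\alpha'}\,e^{i\alpha'\cdot\theta}$. Consider the affine matrix

$$\mathcal R(c)=\begin{pmatrix}R_S^{\mathsf T}\otimes I_{n_1}&-\mathcal Y\\0&R_{S'}\otimes I_{n_2}\end{pmatrix}.$$

The upper right block of its inverse is $(R_S^{-\mathsf T}\otimes I)\,\mathcal Y\,(R_{S'}^{-1}\otimes I)$, whose $(0,0)$ sub-block is $Y$. Hence $YZ^\dagger=Q_1\mathcal R^{-1}Q_2^\dagger$ for constant matrices with $\|Q_1\|=1$ and $\|Q_2\|=\|Z\|$. Set

$$Q=(Q_1,\ Q_2),\qquad\mathcal L=-\begin{pmatrix}0&\mathcal R^\dagger\\\mathcal R&0\end{pmatrix},\qquad M(c)=\begin{pmatrix}J_0&\kappa Q\\\kappa Q^\dagger&\kappa^2\mathcal L(c)\end{pmatrix}.$$

Then $J=J_0-Q\mathcal L^{-1}Q^\dagger$. For $\kappa>0$, the matrix $M$ is an affine PMM of size $n_1+2(n_1|S|+n_2|S'|)$.

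It remains to choose $\kappa$. Direct multiplication gives

$$M\mathcal E=\begin{pmatrix}J\\0\end{pmatrix}\qquad\text{for}\qquad\mathcal E=\begin{pmatrix}I\\-\kappa^{-1}\mathcal L^{-1}Q^\dagger\end{pmatrix}.$$

Thus $\|M\mathcal E-\mathcal EJ\|\le\kappa^{-1}\|\mathcal L^{-1}Q^\dagger\|\|J\|$. By Duhamel's formula, $\|e^{-itM}\mathcal E-\mathcal Ee^{-itJ}\|$ is at most $T$ times this bound. The leading block of $e^{-itM}$ therefore differs from $e^{-itJ}$ by at most

$$\kappa^{-1}\|\mathcal L^{-1}Q^\dagger\|\,(1+T\|J\|).$$

Finally, $\|\mathcal L^{-1}\|\le|S|+|S'|+|S||S'|\|\mathcal Y\|$ and $\|\mathcal Y\|\le(2D+1)^p\sup\|Y\|$. A polynomially large $\kappa$ is therefore sufficient. ∎

## S5 Emulation Theorem for PMMs

We now prove Theorem 1. We bring the local models to a common form, join them smoothly, and apply Lemma 4.

Fix a center $\vartheta$ and take $K_j$ and $w_j$ from Lemma 2. Since $\log(2|\mathcal J|)\le CL$, there is a positive integer $g\le CL^2$ with $9L/g<\beta/\log(2|\mathcal J|)$. Divide $\mathcal J$ into residue classes modulo $g$. Each nonempty class has the form $j=j_0+g\nu$ with $\nu=1,\dots,m$, and

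$$j+K_j=j_0+g\,(\nu+K_j/g).$$

Apply Lemma 3 to the blocks $K_j/g$ in each class and take the direct sum. For real $\theta\in\mathbb D_\vartheta$ we obtain a unitary $W_\vartheta$ with

$$W_\vartheta^\dagger\big(\Lambda+X_\vartheta B^\dagger+BX_\vartheta^\dagger\big)W_\vartheta=\bigoplus_{j\in\mathcal J}\frac{j+K_j}T,\qquad\Lambda=\bigoplus_{j\in\mathcal J}\frac jT\,I_r. \tag{S6}$$

Here $B$ has one block row for each $j$ and one block column for each residue. Its block is $I_r$ when $j$ has that residue and zero otherwise. The matrix $X_\vartheta$ has the same pattern, with the blocks supplied by Lemma 3 multiplied by $g/T$. The matrices $\Lambda$ and $B$ depend on neither $\theta$ nor $\vartheta$. Let $w_\vartheta$ be the block column formed by the $w_j$. Both $X_\vartheta$ and $W_\vartheta w_\vartheta$ are holomorphic and moderate on $\mathbb D_\vartheta$.

Next we join the models belonging to different centers. Choose real cutoff functions $\varphi$ and $\tilde\varphi$, supported in $[-1,1]$ and $[-2,2]$ respectively, with

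$$\sum_{m\in\mathbb Z}\varphi(x-m)^2=1,\qquad\tilde\varphi=1\text{ on }[-1,1],\qquad|\varphi^{(\nu)}|,\,|\tilde\varphi^{(\nu)}|\le C^{\nu+1}\nu!^2 .$$

These are standard Gevrey cutoffs [23]. For example, let $\zeta$ rise from $0$ to $1$ on $[0,1]$ as the normalized integral of $e^{-1/(x(1-x))}$, and be constant on either side. Then take $\varphi(x)=\cos(\frac\pi2\zeta(|x|))$ and $\tilde\varphi(x)=1-\zeta(|x|-1)$.

Put $\varphi_\vartheta(\theta)=\prod_l\varphi((\theta_l-\vartheta_l)/\tau)$, and define $\tilde\varphi_\vartheta$ likewise. Then $\sum_\vartheta\varphi_\vartheta^2=1$ on $\Omega$. Color the centers by $\vartheta/\tau$ modulo $5$. Cutoffs belonging to different centers of one color $\gamma$ have disjoint supports. Define

$$X^\gamma=\sum_{\vartheta\in\gamma}\tilde\varphi_\vartheta X_\vartheta,\qquad w^\gamma=\sum_{\vartheta\in\gamma}\varphi_\vartheta W_\vartheta w_\vartheta,\qquad\tilde h=\sum_\vartheta\varphi_\vartheta^2\,h,$$

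and stack the $5^p$ matrices $w^\gamma$ into a block column $\tilde w$. Consider the Hermitian matrix

$$J(\theta)=\begin{pmatrix}\tilde h&\tilde w^\dagger\\\tilde w&\bigoplus_\gamma\big(\Lambda+X^\gamma B^\dagger+BX^{\gamma\dagger}\big)\end{pmatrix}.$$

Wherever $\varphi_\vartheta\neq0$, we have $X^\gamma=X_\vartheta$ for the color $\gamma$ of $\vartheta$. By (S6), the memory kernel of $J$ is the average of the right sides of (S1) with weights $\varphi_\vartheta^2$. Also $\tilde h=h$ on $\Omega$. Lemmas 1 and 2 therefore give

$$A_J\approx A_H\qquad(\theta\in\Omega,\ |t|\le T).\tag{S7}$$

We can write $J=J_0+YZ^\dagger+ZY^\dagger$ with

$$J_0=0\oplus\bigoplus_\gamma\Lambda,\qquad Z=I_q\oplus\bigoplus_\gamma B,\qquad Y=\begin{pmatrix}\tilde h/2&0\\\tilde w&\bigoplus_\gamma X^\gamma\end{pmatrix}.$$

The matrices $J_0$ and $Z$ are constant and moderate. The matrix $Y$ has $n_1\le Cr(T+L)$ rows but only $n_2\le CrL^2$ columns.

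We now replace $Y$ by a trigonometric polynomial. It is smooth and supported inside $(-\pi,\pi)^p$. Cauchy's estimates on the polydiscs and the Leibniz rule give

$$\|\partial_{\theta_l}^\nu Y\|\le C(TL)^C(C_1T)^\nu\,\nu!^2$$

for all $\nu$ and $l$, with a constant $C_1\geq1$. Integrate by parts $\nu=\lfloor\sqrt{|\alpha|_\infty/(eC_1T)}\rfloor$ times in the direction of the largest component of $\alpha$. The Fourier coefficients then satisfy

$$\|\hat Y_\alpha\|\le C(TL)^C\exp\!\Big(-\sqrt{|\alpha|_\infty/(eC_1T)}\Big).$$

Truncate at $|\alpha|_\infty\le D=\lceil4eC_1TL^2\rceil$. In the omitted sum, half of the exponent gives a factor $e^{-L}$, and the remaining factors sum to at most $CT^p$. The truncation $Y_D$ thus satisfies $Y_D\approx Y$. The Hermitian matrix $J_D=J_0+Y_DZ^\dagger+ZY_D^\dagger$ obeys $\|e^{-itJ_D}-e^{-itJ}\|\le T\|J_D-J\|$, so (S7) also holds for $J_D$.

Apply Lemma 4 to $J_D$ with $\delta=e^{-L}$. We obtain an affine PMM with moderate norms and $A_M\approx A_H$. Since $n_1\le CrD$, its size is

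$$n\le CrL^2D^{(p+1)/2}\le C\,q\,T^{(p+1)/2}L^{2p+4}.$$

The error is at most $C(TL)^Ce^{-L}\le CT^Ce^{-L/2}$, which is below $\epsilon$ when $C_0$ is large enough. This proves Theorem 1. ∎

### S5.1 Green's Functions and Isolated Levels

To prove the Corollary, let $L'=C\log(1/\eta\epsilon)$ with $C$ large. Apply Theorem 1 with $T=4L'/\eta$ and accuracy $e^{-L'}$. The size bound follows from $(p+1)/2+2p+4\le3p+4$. Since $G(z)=i\int_0^\infty e^{itz}A(t)\,dt$, for $\operatorname{Im}z\ge\eta$ we have

$$\|G_H-G_M\|\le\big(e^{-L'}+2e^{-4L'}\big)/\eta\le\epsilon .$$

Now suppose that the probe has an isolated level at $E$ with weight $\mu_0$. Let $\mu_M$ be the spectral measure of the probe for $M(c)$, and put $f(x)=e^{-L'(x-E)^2/\eta^2}$. Both $f$ and $f^2$ are averages of $e^{-it(x-E)}$ over Gaussian distributions of $t$, each with mass at most $2e^{-2L'}$ outside $[-T,T]$. Their integrals against $\mu_M$ therefore both equal $\mu_0+O(e^{-L'})$, and

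$$\int f(1-f)\,d\mu_M=O(e^{-L'}).$$

The interval $I=\{x:1-f(x)\le e^{-L'/2}\}$ has length $O(e^{-L'/4})$. The last estimate shows that the integral of $f$ outside $I$ is $O(e^{-L'/2})$. Hence $\mu_M(I)=\mu_0+O(e^{-L'/2})$. ∎

## S6 Lower Bounds for PMMs and Reduced Bases

In this section we prove Theorem 2. We first find a family with many independent response states, and then perturb it so that its Green's function stores one bit for each of them.

### S6.1 Independent Response States

On $L^2([-\frac12,\frac12]\times[0,1]^p)$, with coordinates $(x_0,x)$, let $H^0(c)$ be multiplication by $x_0+c\cdot x$. Let the probe $v=v(x_0)$ be smooth, normalized, compactly supported in $(-\frac12,\frac12)$, and equal to a constant $v_0>0$ on $[-\frac14,\frac14]$.

Let $(E_a,c_a)$, for $a=1,\dots,N$, be the points of $2\pi\eta\,\mathbb Z^{p+1}$ whose coordinates have modulus at most $1/(8p+8)$. Then $N$ is comparable to $\eta^{-(p+1)}$. Put $z_a=E_a+i\eta$ and

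$$f_a^\pm=\frac{\sqrt\eta}{x_0+c_a\cdot x-E_a\mp i\eta},\qquad\psi_a^\pm=vf_a^\pm .$$

Integration in $x_0$ gives $\|\psi_a^\pm\|\le C$. We claim that there is $\beta_1>0$, depending only on $p$, such that for small $\eta$

$$\Big\|\sum_{a,\pm}\alpha_a^\pm\psi_a^\pm\Big\|\ge\beta_1\|\alpha\|_2\qquad(\alpha\in\mathbb C^{2N}).\tag{S8}$$

Regard $f=\sum\alpha_a^\pm f_a^\pm$ as a function on $\mathbb R\times[0,1]^p$. Let $\Pi$ project onto the $x_0$-frequencies of modulus at least $1/\eta$. The identity $(s\mp i\eta)^{-1}=\pm i\int_0^\infty e^{\mp its-\eta t}dt$ and Plancherel's theorem give

$$\|\Pi f\|^2=2\pi\eta\sum_\pm\int_{1/\eta}^\infty e^{-2\eta t}\int_{[0,1]^p}\Big|\sum_a\alpha_a^\pm e^{\mp it(c_a\cdot x-E_a)}\Big|^2dx\,dt .$$

The inner sum has period $1/(\eta t)\le1$ in each $x_l$, so complete periods fill at least half of $[0,1]$. Restricting the integral to these periods removes the cross terms between different $c_a$, at the cost of a factor $2^{-p}$. Next restrict $t$ to $[1/\eta,2/\eta]$ and use $e^{-2\eta t}\geq e^{-4}$. This interval is a common period of the functions $e^{itE_a}$, so the remaining cross terms integrate to zero. Thus

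$$\|\Pi f\|^2\ge2\pi e^{-4}2^{-p}\|\alpha\|_2^2 .$$

The function $(v_0-v)f$ vanishes for $|x_0|\le1/4$. Elsewhere, every denominator has modulus at least $|x_0|/2$. Its $p$th derivative in $x_0$ therefore has $L^2$ norm at most $C\sqrt{\eta N}\|\alpha\|_2$, and

$$\|\Pi[(v_0-v)f]\|\le C\eta^p\sqrt{\eta N}\,\|\alpha\|_2\le C\eta^{p/2}\|\alpha\|_2 .$$

Since $\|vf\|\ge v_0\|\Pi f\|-\|\Pi[(v_0-v)f]\|$, the claim (S8) follows.

### S6.2 Storing Signs in the Green's Function

By (S8), the map $\alpha\mapsto\sum\alpha_a^\pm\psi_a^\pm$ has a left inverse $U$ with $\|U\|\le1/\beta_1$. For $\sigma\in\{\pm1\}^N$ and a small constant $\delta>0$, set

$$\Delta_\sigma=\delta\eta\;U^\dagger\Big[\bigoplus_a\sigma_a\begin{pmatrix}0&1\\1&0\end{pmatrix}\Big]U,\qquad H^\sigma(c)=H^0(c)+\Delta_\sigma .$$

Then $\|\Delta_\sigma\|\le C\delta\eta\le 1/2$, so $H^\sigma$ is an affine family. Also $(\psi_a^-)^\dagger\Delta_\sigma\psi_a^+=\delta\eta\sigma_a$. Resolvents at $z_a$ have norm at most $1/\eta$, so the resolvent identity gives

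$$\big|G_{H^\sigma}(z_a,c_a)-G_{H^0}(z_a,c_a)+\delta\sigma_a\big|\le C\delta^2,\tag{S9}$$

$$\big\|\sqrt\eta\,(H^\sigma(c_a)-z_a)^{-1}v-\psi_a^+\big\|\le C\delta.\tag{S10}$$

Fix $\delta$ so that these bounds are at most $\delta/2$ and $\beta_1/4$ respectively, and take $\epsilon_0<\delta/2$. By (S9), any approximation of $G_{H^\sigma}$ to accuracy $\epsilon_0$ determines $\sigma$. This proves the bound of $N$ bits stated in the main text.

For part (a), suppose that every $H^\sigma$ has a PMM of size at most $n$ and accuracy $\epsilon_0$. We pad these models with zeros to size $n$. By Cramer's rule, the $N$ quantities

$$|\det(M(c_a)-z_a)|^2\,\operatorname{Re}\big(G_{H^0}-G_M\big)(z_a,c_a)$$

are real polynomials of degree at most $2n$ in the $s=(p+1)n^2$ real parameters of $M$. By (S9), they take all $2^N$ patterns of strict signs.

Warren's theorem [21] states that $N\ge s$ real polynomials of degree at most $d$ in $s$ variables take at most $(4edN/s)^s$ such patterns. Hence either $N<s$ or $2^N\le(8eN)^s$. In both cases $s\ge N/\log_2(8eN)$, so (a) holds for at least one $\sigma$.

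Part (b) holds for every $\sigma$. Let $\mathcal V$ be a subspace of dimension at most $N/2$. By (S8), the operator with columns $\psi_a^+$ has $N$ singular values, each at least $\beta_1$. The Eckart–Young theorem gives

$$\sum_a\operatorname{dist}(\psi_a^+,\mathcal V)^2\ge\beta_1^2N/2 .$$

Some $\psi_a^+$ is therefore at distance at least $\beta_1/\sqrt2$ from $\mathcal V$. By (S10), the vector $\sqrt\eta\,(H^\sigma(c_a)-z_a)^{-1}v$ is at distance at least $\beta_1/4$ from $\mathcal V$, and its norm is at most $C$. After decreasing $\epsilon_0$ if necessary, its relative error exceeds $\epsilon_0$. This proves Theorem 2. ∎

## S7 Training from Response Data

We finish with Theorem 3. Let $m=\lceil C\eta^{-1}\log(1/\eta\delta)\rceil$. Take the tensor grid of $N=(m+1)^{p+1}$ Chebyshev points $(E_a,c_a)$ in the box, put $z_a=E_a+i\eta$, and let $y_a$ be the data. We seek Hermitian matrices $\Gamma,\Gamma_0,\dots,\Gamma_p$, with rows and columns indexed by $0,\dots,N$, such that

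$$\begin{gathered}-\Gamma\preceq\Gamma_l\preceq\Gamma,\qquad e_0^\dagger\Gamma e_0=1,\qquad|e_0^\dagger\Gamma e_a-y_a|\le\delta,\\ \Big(\Gamma_0+\sum_{l=1}^pc_{a,l}\Gamma_l-z_a\Gamma\Big)e_a=\Gamma e_0\end{gathered}\tag{S11}$$

for $0\le l\le p$ and $1\le a\le N$. This is a semidefinite feasibility problem. To see that it is feasible, take the probe $v$ and the true states $(H(c_a)-z_a)^{-1}v$. Let $\Gamma$ be their Gram matrix, and let $\Gamma_l$ contain the matrix elements of $H_l$ between them.

Conversely, take any solution. The matrix inequalities imply $\Gamma\succeq0$ and $\ker\Gamma\subset\ker\Gamma_l$. On the range of $\Gamma$, define

$$H'_l=\Gamma^{-1/2}\Gamma_l\Gamma^{-1/2},\qquad v'=\Gamma^{1/2}e_0 .$$

Then $H'$ is an affine family, $v'$ is a unit vector, and $(H'(c_a)-z_a)\Gamma^{1/2}e_a=v'$. Hence $G_{H'}(z_a,c_a)=e_0^\dagger\Gamma e_a$. The difference

$$f(E,c)=G_H(E+i\eta,c)-G_{H'}(E+i\eta,c)$$

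is therefore at most $2\delta$ in modulus on the grid.

The function $f$ is holomorphic and bounded by $4/\eta$ when all its arguments have imaginary parts of modulus at most $\eta/(2p+2)$. Its tensor Chebyshev coefficients are consequently bounded by $C\eta^{-1}e^{-\eta|\alpha|_1/C}$ [24]. By the choice of $m$, it is within $\delta$ on the box of a polynomial of degree $m$ in each variable. That polynomial has modulus at most $3\delta$ on the grid, and the Lebesgue constant of the grid is at most $(C\log m)^{p+1}$ [24]. It follows that $|f|\le C\delta\log^{p+1}(1/\eta\delta)$ throughout the box.

Applying the Corollary to the known family $H'$ with $\epsilon=\delta$ gives the required PMM. ∎
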